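# On the Choice of Transformation for Additive TMCMC and RWM Under Bounded Supports: Sharp Complexity of the Logit and Optimality of the Arcsine

Claude

*Autonomous unpublished manuscript*

## Abstract

To apply additive Transformation based Markov Chain Monte Carlo (TMCMC) to a $d$-dimensional density with bounded support, Dey and Bhattacharya (2014) send each coordinate to the real line by the logit transformation. For smooth $iid$ targets this lowers the complexity from $d^2$ to $d$. We ask whether the transformation can do harm when the coordinates are dependent, and which transformation is best.

We answer both questions for log-concave targets with well-conditioned covariance, up to logarithmic factors. The worst-case mixing time from a warm start is $d^{5/2}$ on the logit scale, against $d^2$ with no transformation. Every bijection onto the real line loses at least as much, for infinitely many $d$. The arcsine transformation needs $d^2$ iterations in the worst case and $d$ iterations on smooth targets, and no coordinatewise transformation improves either rate. The results cover additive TMCMC with Gaussian, Student's $t$, Cauchy or uniform steps, as well as Random Walk Metropolis (RWM).

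Our main tool is a weighted, weak Poincaré inequality for log-concave densities on a polytope with $m$ facets. Let $\lambda$ be the largest eigenvalue of the correlation matrix of the slacks. Up to logarithms, the constant is $\lambda$ in the entropy metric and $\sqrt{m\lambda}$ in the logarithmic barrier metric, for which the standard general bound is $m$.

## 1 Introduction

Random walk algorithms are among the most widely used Markov Chain Monte Carlo methods, since they only require evaluations of the target density. For smooth product targets on $\mathbb R^d$, Roberts et al. (1997) showed that RWM should take steps of size $d^{-1/2}$ and then moves on a time scale of $d$ iterations. Additive TMCMC, due to Dutta and Bhattacharya (2014), draws one positive number and adds it to every coordinate with a random sign.

A bounded support changes these rates, because some coordinate is typically within $1/d$ of the boundary. Neal et al. (2012) proved that RWM then needs steps of size $1/d$ and a time scale of $d^2$. Dey and Bhattacharya (2014) run additive TMCMC on the logits of the coordinates instead, and recover a diffusion limit on the time scale $d$.

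Their theory concerns product targets, and they observe that the optimal acceptance rate is the same for any bijection onto the real line. The choice of transformation might therefore seem to affect only constants. Under dependence, we shall see that it affects the power of $d$.

## 2 Additive TMCMC and RWM on a transformed scale

Let $X$ have density $\pi_X$ on $(0,1)^d$. A *transformation* is a function $h\in C^1(0,1)$ with $h'>0$, not depending on $d$. We apply it to each coordinate. The density $\pi_Y$ of $Y=h(X)$ is set to zero outside the range of $h$. With $p(x)=x(1-x)$, our main examples are

$$h_\alpha(x)=\int_{1/2}^x p(t)^{-\alpha}\,dt,\qquad 0\le\alpha\le1. \tag{2.1}$$

Thus $h_0$ is a translation, $h_{1/2}(x)=\arcsin(2x-1)$, and $h_1$ is the logit.

From $y$, the chain proposes $y+\epsilon\xi$ and accepts with probability $\min\{1,\pi_Y(y+\epsilon\xi)/\pi_Y(y)\}$. The scalar $\epsilon>0$ is independent of $\xi$. The coordinates of $\xi$ are $iid$ fair signs for additive TMCMC and $iid$ $N(0,1)$ for RWM. The kernel $P$ has Dirichlet form

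$$\mathcal E(F)=\frac12E\int\{F(y+\epsilon\xi)-F(y)\}^2\min\{\pi_Y(y),\pi_Y(y+\epsilon\xi)\}\,dy. \tag{2.2}$$

A *standard proposal with scale $\sigma$* is either RWM with $\epsilon=\sigma$, or additive TMCMC in which $\epsilon/\sigma$ has a fixed density $q$ bounded away from zero on $(0,1)$. This includes the half-normal, half-$t$, half-Cauchy and uniform densities.

Fix $M\ge10$ and let $\bar P=(I+P)/2$. The *mixing time* $T$ is the least $n$ such that $\|\nu\bar P^n-\pi_Y\|_{TV}\le1/M$ for every initial law $\nu\le M\pi_Y$.

Call a density *$A$-rounded* if it is log-concave and its covariance matrix lies between $A^{-1}I$ and $AI$. For fixed $A\ge50$ we consider two classes of targets.

- The general class $\mathcal C_d$ consists of the $A$-rounded densities on $(0,1)^d$.
- The regular class $\mathcal R_d\subset\mathcal C_d$ consists of those $\pi_X=e^{-U}$ with $U\in C^2([0,1]^d)$, $\nabla^2U\preceq AI$ and $|\partial_iU|\le A$ for all $i$.

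Both classes allow dependence. After rescaling, $\mathcal R_d$ contains the uniform and truncated normal examples of Dey and Bhattacharya (2014). Table 2.1 summarizes what we prove.

**Table 2.1.** Worst-case mixing time under optimal scaling. Upper and lower bounds agree up to powers of $\log d$.

| Transformation | Regular class $\mathcal R_d$ | General class $\mathcal C_d$ |
|---|---|---|
| None, $h_0$ | $d^2$ | $d^2$ |
| Arcsine, $h_{1/2}$ | $d$ | $d^2$ |
| Logit, $h_1$ | $d$ | $d^{5/2}$ |
| $h_\alpha$ | $d^{\max(1,\,2-2\alpha)}$ | $d^{\max(2,\,\alpha+3/2)}$ |

Constants $c,C>0$ may change from line to line. They are universal in Section 4.2. Elsewhere they may depend on $A$, $M$, $q$ and $h$, but not on $d$ or on the particular target.

## 3 An overview of the existing theory for bounded and log-concave targets

### 3.1 Complexity of random walk algorithms

For smooth, strongly log-concave targets on $\mathbb R^d$, Andrieu et al. (2024) obtain a spectral gap of order $1/d$ for RWM. On rounded convex bodies, the rate $d^2$ for the ball walk follows, up to logarithms, from Kannan et al. (1997) and current isoperimetric bounds. Kook and Vempala (2026) bound the spectral gap of hit-and-run by a duality argument. Changes of variable have been studied as a remedy for heavy tails by Johnson and Geyer (2012) and Brešar and Mijatović (2026).

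These results do not cover our chains. The density $\pi_Y$ need not be log-concave, and the TMCMC proposal is singular with respect to Lebesgue measure.

### 3.2 Weighted Poincaré inequalities

A Poincaré inequality for $Y$ is a weighted inequality for $X$. Klartag (2013) and Kolesnikov and Milman (2016) prove such inequalities on the orthant under assumptions beyond log-concavity, for instance convexity of $U(x_1^2,\ldots,x_d^2)$. Klartag (2014) proves an unweighted, dimension-free inequality on the cube under regularity along coordinate lines. Our Lemma 4.3 is a weighted relative of that result.

The logit metric is equivalent to the Hessian metric of the logarithmic barrier of the cube. On a polytope with $m$ facets, the standard bound on the Poincaré constant in the barrier metric is $O(m)$; see Kannan and Narayanan (2012), Lee and Vempala (2018) and Gu et al. (2026). Theorem 1 below lowers this to $\sqrt{m\lambda}$, at the cost of logarithms and a small additive term.

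### 3.3 Known facts used in the proofs

Let $\mu$ be a log-concave probability density on $\mathbb R^d$.

**(F1)** A log-concave density on $\mathbb R$ with variance one is bounded by $1$ (Lovász and Vempala, 2007). By Chebyshev's inequality it is then at least $1/8$ on an interval of length $1/4$. Also, if $\mu$ is $A$-rounded and $\mu'\le D\mu$ is a log-concave density, then $\mu'$ is $A'$-rounded with $A'=A'(A,D)$, since its marginals have bounded variances and bounded densities.

**(F2)** The inequality $\operatorname{Var}_\mu F\le\Lambda\int|\nabla F|^2d\mu$ holds with $\Lambda=C\log(2d)\|\operatorname{Cov}(\mu)\|_{op}$ (Klartag, 2023). Given such an inequality, any two sets of measure at least $t$ are within distance $C\sqrt\Lambda\log(2/t)$ (Gromov and Milman, 1983). The factor $\log(2d)$ has recently been removed (see Bizeul et al., 2026), but we do not need this.

**(F3)** Let $\mu=e^{-V}$ with $V$ smooth, and let $P_t$ be the semigroup of $\mathcal L=\Delta-\nabla V\cdot\nabla$. Then $|\nabla P_tF|\le(2t)^{-1/2}\sup|F|$. For $\psi$ in the domain of $\mathcal L$, Bochner's formula reads

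$$\int(\mathcal L\psi)^2d\mu=\int\left(\|\nabla^2\psi\|_{HS}^2+\nabla\psi^T\nabla^2V\,\nabla\psi\right)d\mu .$$

See Bakry et al. (2014, Chapters 3 and 4).

**(F4)** For $k\ge2$, the optimal transport for the cost $|x-y|^k$ between two densities with finite $k$-th moments is given by a map $\Theta$. Almost everywhere, $\Theta$ has an approximate differential which is diagonalizable with nonnegative eigenvalues. For $0<\tau<1$, the map $(1-\tau)x+\tau\Theta(x)$ is injective off a null set. See Ambrosio et al. (2008, Theorems 6.2.4 and 6.2.7, Lemma 7.2.1).

**(F5)** If $X\sim\mu$, then $E\log\{\sup\mu/\mu(X)\}\le d$ (Bobkov and Madiman, 2011).

**(F6)** Let $d\ge2$, let $X\sim\mu$ have mean zero and identity covariance, and let $\Gamma\sim N(0,I)$. Then $E\|\Gamma\|\le C\log d\;E\|X\|$ for every finite, nonnegative, convex and positively homogeneous function $\|\cdot\|$ (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6).

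The remaining sections are arranged as follows. Section 4 proves the Poincaré inequalities, and Section 5 converts them into mixing time bounds. Section 6 gives the lower bounds, Section 7 compares the transformations, and Section 8 concludes.

## 4 Poincaré inequalities for log-concave target densities with bounded supports

### 4.1 A trace inequality for thin slabs

Our weights degenerate near hyperplanes, so we first control integrals over thin slabs. The proof uses the displacement interpolation of McCann (1997).

**Lemma 4.1.** *Let $\mu$ be $A$-rounded with Poincaré constant at most $\Lambda$. Let $s$ be affine with $|\nabla s|=1$, let $J$ be an interval of length $w$, and let $0<t\le1/2$. For every bounded $C^1$ function $v\ge0$,*

$$\frac1w\int_{\{s\in J\}}v\,d\mu\le C\left\{\int v\,d\mu+\sqrt\Lambda\,\log\Big(2+\frac1{tw}\Big)\int|\nabla v|\,d\mu+t\sup v\right\},$$

*where $C$ depends only on $A$.*

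*Proof.* By (F1), the density of $s$ is at most $C$, and it is at least $c$ on an interval $I_0$ of length $c$. Put $z=\mu(s\in J)\le Cw$. The claim is immediate if $w\ge|I_0|/10$ or $z\le tw$, so assume neither holds.

One of the two extreme fifths of $I_0$ is at distance at least $|I_0|/5$ from $J$. It contains at least $c/w$ disjoint translates of $J$. One of these, $J'$, satisfies $\int_{\{s\in J'\}}v\,d\mu\le Cw\int v\,d\mu$. Let $\nu_0$ and $\nu_1$ be $\mu$ conditioned on $s\in J$ and on $s\in J'$. Then

$$\int v\,d\nu_1\le C\int v\,d\mu,\qquad \nu_0,\nu_1\le D\mu,\qquad D=C/z .$$

Set $R=C\sqrt\Lambda\log(2D/t)$, and write $B^R$ for the closed $R$-neighbourhood of a closed set $B$. If $\nu_0(B)>t$, then $\mu(B)>t/D$, and (F2) gives $\mu(B^R)\ge1-t/D$. Hence $\nu_0(B)\le\nu_1(B^R)+t$ for every closed $B$. By the theorem of Strassen (1965), some coupling of $\nu_0$ and $\nu_1$ gives mass at least $1-t$ to $\{|x-y|\le R\}$. Let $f_0,f_1$ be the marginal densities of its restriction to that set.

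Let $\Theta$ transport $f_0$ to $f_1$ optimally for the cost $|x-y|^k$, and put $\Theta_\tau(x)=(1-\tau)x+\tau\Theta(x)$. By (F4) and the arithmetic–geometric mean inequality, $\det\nabla\Theta_\tau\ge(\det\nabla\Theta)^\tau$. So the image $f_\tau$ of $f_0$ under $\Theta_\tau$ satisfies

$$f_\tau(\Theta_\tau x)\le f_0(x)^{1-\tau}f_1(\Theta x)^\tau\le D\mu(\Theta_\tau x),$$

where the last step uses log-concavity.

This transport has cost at most $R^k$. Let $\Pi$ be a weak limit point of the transport plans as $k\to\infty$. It has marginals $f_0,f_1$ and is supported on $\{|x-y|\le R\}$. Its image $\Pi_\tau$ under $(1-\tau)x+\tau y$ is still at most $D\mu$.

The measure $\Pi_\tau$ is concentrated where $s\in(1-\tau)J+\tau J'$. This interval has length $w$ and moves at speed at least $|I_0|/5$. Therefore $\int_0^1\Pi_\tau\,d\tau\le CDw\,\mu$. Integrating $\nabla v$ along the segments from $x$ to $y$ gives

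$$\int v\,d\nu_0\le t\sup v+\int v\,d\nu_1+CRDw\int|\nabla v|\,d\mu .$$

Multiplying by $z/w\le C$ proves the lemma. ∎

### 4.2 Target densities supported on a polytope

Let $\mu$ be a log-concave density with covariance $\Sigma$, concentrated on a bounded polytope

$$\Omega=\{x:s_j(x)>0,\ j=1,\ldots,m\}.$$

Normalize the affine functions $s_j$, the slacks, to have variance one, and put $a_j=\nabla s_j$. Let $\lambda\in[1,m]$ be the largest eigenvalue of the covariance matrix of $(s_1,\ldots,s_m)$. For $0<\eta\le1/2$ write

$$\delta=\sqrt{\lambda/m},\qquad L=\log(m/\eta),\qquad \|u\|_H^2=u^THu,$$

and define

$$H=\lambda\Sigma^{-1}+\sum_j\Big(\frac1{s_j}+\frac{\delta}{s_j^2}\Big)a_ja_j^T,\qquad H_0=\lambda\Sigma^{-1}+\sum_j\frac{a_ja_j^T}{\max(|s_j|,\delta)} .$$

The next two statements are affine invariant. In their proofs we take $\Sigma=I$, so that

$$|a_j|=1,\qquad\sum_ja_ja_j^T\preceq\lambda I. \tag{4.1}$$

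We combine Lemma 4.1 with the duality method based on Bochner's formula; see Klartag (2009) and Barthe and Cordero-Erausquin (2013) for that method.

**Lemma 4.2.** *Let $\Psi\ge0$ be smooth and convex on $\mathbb R^d$ with $\int e^{-\Psi}d\mu\ge1/10$, and let $\mu_\Psi\propto e^{-\Psi}\mu$. Put $H_\Psi=\nabla^2\Psi+H_0/(\lambda L^3)$. For every Lipschitz $F:\mathbb R^d\to[0,1]$,*

$$\operatorname{Var}_{\mu_\Psi}F\le C\int\|\nabla F\|^2_{H_\Psi^{-1}}\,d\mu_\Psi+\eta .$$

*Proof.* The integrands on both sides are bounded. We may therefore replace $\mu$ by its convolution with an arbitrarily narrow Gaussian, keeping $H_\Psi$ fixed. Then $\mu_\Psi=e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\nabla^2\Psi$. By (F1) and (F2), $\mu_\Psi$ is $C$-rounded and has Poincaré constant at most $\Lambda=CL$. All integrals below are with respect to $\mu_\Psi$.

Put $W=\operatorname{Var}_{\mu_\Psi}F$ and

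$$\psi=\int_0^\infty e^{-t/\Lambda}P_t\{F-\mu_\Psi(F)\}\,dt=(\Lambda^{-1}-\mathcal L)^{-1}\{F-\mu_\Psi(F)\}.$$

By elliptic regularity, $\psi\in C^2$. On centred functions the spectrum of $-\mathcal L$ lies in $[\Lambda^{-1},\infty)$. The spectral theorem gives

$$\int\nabla F\cdot\nabla\psi\ge\frac W2,\qquad\int|\nabla\psi|^2\le\Lambda W,\qquad\int(\mathcal L\psi)^2\le W. \tag{4.2}$$

By (F3),

$$\int\left(\|\nabla^2\psi\|_{HS}^2+\|\nabla\psi\|^2_{\nabla^2\Psi}\right)\le W,\qquad\sup|\nabla\psi|^2\le2\Lambda. \tag{4.3}$$

Let $v_j=(a_j\cdot\nabla\psi)^2$. From (4.1)–(4.3) and the Cauchy–Schwarz inequality,

$$\sum_j\int v_j\le\lambda\Lambda W,\qquad\sum_j\int|\nabla v_j|\le2\lambda\sqrt\Lambda\,W .$$

Lemma 4.1 with $t=\eta/m$ now yields, for $\delta\le r\le2$,

$$\sum_j\frac1r\int_{\{|s_j|\le r\}}v_j\le C\lambda L^2(W+\eta).$$

We have $1/\max(|s|,\delta)\le1+\sum_r(2/r)I_{\{|s|\le r\}}$, where $r$ runs over the at most $CL$ numbers $\delta,2\delta,4\delta,\ldots$ not exceeding $2$. Hence $\int\|\nabla\psi\|_{H_0}^2\le C\lambda L^3(W+\eta)$. Together with (4.3), this gives $\int\|\nabla\psi\|^2_{H_\Psi}\le C(W+\eta)$.

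By the first inequality in (4.2) and the Cauchy–Schwarz inequality,

$$W^2\le C(W+\eta)\int\|\nabla F\|^2_{H_\Psi^{-1}} .$$

This proves the claim when $W>\eta$, and otherwise there is nothing to prove. ∎

It remains to treat slacks smaller than $\delta$. We show that there are few of them. A weak barrier acting on those slacks then supplies the missing curvature while changing $\mu$ very little.

**Theorem 1.** *For every locally Lipschitz $F:\Omega\to[0,1]$ and every $0<\eta\le1/2$,*

$$\operatorname{Var}_\mu F\le C\lambda\log^6(m/\eta)\int\|\nabla F\|^2_{H^{-1}}\,d\mu+\eta. \tag{4.4}$$

*Proof.* It suffices to prove this for $\eta\le1/12$ with error term $C\eta$, and then to rescale $\eta$.

*Step 1: the number of small slacks.* Let

$$g(s)=\min\{1,(3-s/\delta)_+\},\qquad G=\Big\{1+\sum_jg(s_j)^2\Big\}^{1/2}.$$

By (F1), $\int G^2d\mu\le1+3m\delta\le4m\delta$. For every vector $u$,

$$(\nabla G\cdot u)^2\le\sum_jg'(s_j)^2(a_j\cdot u)^2\le\frac3\delta\|u\|_{H_0}^2,$$

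so $\|\nabla G\|^2_{H_0^{-1}}\le3/\delta$.

For $t\ge\sqrt{8m\delta}$ we have $\mu(G\le t)\ge1/2$. Lemma 4.2 with $\Psi=0$, applied to $\min\{1,(G-t)_+/r\}$, gives

$$\tfrac12\mu(G>t+r)\le\frac{C\lambda L^3}{\delta r^2}\,\mu(G>t)+\eta .$$

With $r^2=4C\lambda L^3/\delta$ this reads $\mu(G>t+r)\le\frac12\mu(G>t)+2\eta$. Iterate $\lceil2L\rceil$ times and note that $m\delta=\lambda/\delta$. Outside a set of measure $5\eta$, we obtain

$$\#\{j:s_j\le2\delta\}\le G^2\le C\lambda L^5/\delta. \tag{4.5}$$

*Step 2: the barrier.* Put $\theta=\eta^2/m^3$. Choose a smooth convex $\phi\ge0$ on $\mathbb R$ which vanishes on $[2\delta,\infty)$, with $\phi''(s)=s^{-2}$ on $[\theta,\delta]$ and $\phi''(s)\le s^{-2}$ on $[\delta,2\delta]$. Then $\phi\le\log(2\delta/\theta)\le CL$ on $[\theta,\infty)$. Let

$$\Psi=\frac{c\delta}{\lambda L^6}\sum_j\phi(s_j).$$

For small $c$, (4.5) and (F1) give $\mu(\Psi>1)\le5\eta+m\theta\le6\eta$. So Lemma 4.2 applies to $\Psi$. Moreover $\mu_\Psi\le10\mu$ everywhere, and $\mu\le e\mu_\Psi$ on $\{\Psi\le1\}$. Comparing the coefficients of $a_ja_j^T$, separately for $s_j\ge\delta$ and $s_j<\delta$, shows that

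$$H_\Psi\succeq\frac{c}{\lambda L^6}H\qquad\text{on }\{\min_js_j\ge\theta\}.$$

*Step 3: a cutoff.* Let $\chi=\min\{1,(\min_js_j/\theta-1)_+\}$. The function $\chi F$, extended by zero, is Lipschitz on $\mathbb R^d$ and vanishes where $\min_js_j\le\theta$. Also $\mu(\chi<1)\le2m\theta\le\eta$. Therefore

$$\operatorname{Var}_\mu F\le e\operatorname{Var}_{\mu_\Psi}(\chi F)+7\eta\le C\lambda L^6\int\left(\|\nabla F\|^2_{H^{-1}}+\|\nabla\chi\|^2_{H^{-1}}\right)d\mu+C\eta .$$

Since $\|a_j\|^2_{H^{-1}}\le s_j^2/\delta$, we have $\int\|\nabla\chi\|^2_{H^{-1}}d\mu\le8m\theta/\delta$. As $\lambda/\delta\le m$, this term contributes at most $CL^6\eta^2/m\le C\eta$. ∎

In particular, (4.4) holds with constant $C\lambda L^6$ for the entropy metric $\sum_ja_ja_j^T/s_j$. It holds with constant $C\sqrt{m\lambda}\,L^6$ for the barrier metric $\sum_ja_ja_j^T/s_j^2$.

**Corollary 1.** *Let $X$ have a log-concave density on $(0,1)^d$, and let $\lambda_0$ be the largest eigenvalue of its correlation matrix. For $Y=h_\alpha(X)$ and every $C^1$ function $G:\mathbb R^d\to[0,1]$,*

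$$\operatorname{Var}G(Y)\le C\lambda_0\Big(\frac d{\lambda_0}\Big)^{(\alpha-1/2)_+}\log^6(2d/\eta)\;E|\nabla G(Y)|^2+\eta .$$

*Proof.* For the cube, $m=2d$, $\lambda=2\lambda_0$ and $\delta=\sqrt{\lambda_0/d}$. Since $\operatorname{Var}X_i\le1$,

$$H\succeq\operatorname{diag}\Big\{\frac1{p(x_i)}+\frac{\delta}{2p(x_i)^2}\Big\}\succeq\tfrac12\delta^{(2\alpha-1)_+}\operatorname{diag}\{p(x_i)^{-2\alpha}\}.$$

For $\alpha\ge1/2$ the second step takes a weighted geometric mean of the two terms. For $\alpha\le1/2$ it uses $p\le1$. Now apply Theorem 1 to $F=G\circ h_\alpha$. ∎

### 4.3 Regular target densities

For regular targets, Hardy's inequality along coordinate lines can replace Lemma 4.1.

**Lemma 4.3.** *Let $\mu$ be a member of $\mathcal R_d$ conditioned on $Q=[t,1-t]^d$, where $0<t<1/2$. For $F\in C^1(Q)$,*

$$\operatorname{Var}_\mu F\le16e^A\int\sum_ip(x_i)^2(\partial_iF)^2d\mu .$$

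*Proof.* Put $\mathcal L=\Delta-\nabla U\cdot\nabla$, and first let $\psi$ be a finite cosine series on $Q$. On the two faces normal to the $i$-th axis, $\partial_i\psi$ and $\partial_i|\nabla\psi|^2$ vanish. So Bochner's formula holds without boundary terms.

For $g$ vanishing at $t$ and $1-t$, Hardy's inequality gives $\int g^2/p^2\le16\int g'^2$. Along a coordinate line, $\mu$ varies by a factor of at most $e^A$. Hence

$$\int\sum_i\frac{(\partial_i\psi)^2}{p(x_i)^2}d\mu\le16e^A\int\sum_i(\partial_{ii}\psi)^2d\mu\le16e^A\int(\mathcal L\psi)^2d\mu. \tag{4.6}$$

Now let $\psi\in H^1(Q)$ be the weak Neumann solution of $-\mathcal L\psi=F-\mu(F)$. Since $\nabla U$ is bounded, the Neumann Laplacian of $\psi$ is in $L^2$. Its cosine series thus converges in $H^2$, and (4.6) holds for $\psi$. The claim follows by applying the Cauchy–Schwarz inequality to $\operatorname{Var}_\mu F=\int\nabla F\cdot\nabla\psi\,d\mu$. ∎

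## 5 Upper bounds on the mixing times of additive TMCMC and RWM

### 5.1 Sharing a single $\epsilon$ among the coordinates costs only a constant

Let $Z$ have $iid$ coordinates with density $k(z)=\frac{15}{16}(1-z^2)_+^2$, whose Fisher information is $10$. Define $\zeta$, independent of $Z$, as follows.

- For TMCMC, $\zeta=\epsilon^*\xi$ with $\epsilon^*$ uniform on $(0,1)$.
- For RWM, $\zeta$ is $\xi$ conditioned on $\max_i|\xi_i|\le\sqrt{2\log(4d)}$, an event of probability at least $1/2$. Here we put $\epsilon^*=1$.

In both cases, the increment law of a standard proposal dominates $c$ times the law of $\sigma\zeta$. The next proof adapts the tensorization of maximal correlation (Witsenhausen, 1975).

**Lemma 5.1.** *For bounded measurable $f$, we have $\operatorname{Var}f(Z)\le C\,E\{f(Z+\zeta)-f(Z)\}^2$.*

*Proof.* Put $W=Z+\zeta$. We first show that

$$E\operatorname{Var}\{g(Z_1)\mid W_1,\epsilon^*\}\ge c\operatorname{Var}g(Z_1). \tag{5.1}$$

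For TMCMC, write $k_\pm=k(w\pm u)$. Since $k\le1$, the left side is

$$\int_0^1\!\!\int\frac{k_+k_-}{2(k_++k_-)}\{g(w+u)-g(w-u)\}^2dw\,du\ge\frac18\operatorname{Var}g(Z_1).$$

For RWM, the joint density of $(Z_1,W_1)$ is at least $ck(z)$ when $|w|\le1/2$, which also gives (5.1).

Let $D_i=E\{f(Z)\mid Z_{\le i}\}-E\{f(Z)\mid Z_{<i}\}$. Given $\epsilon^*$, the pairs $(Z_i,W_i)$ are independent. So the variables $E(D_i\mid W,\epsilon^*)=E(D_i\mid W_{\le i},\epsilon^*)$ are orthogonal martingale differences. Each is a conditional expectation of $E(D_i\mid Z_{<i},W_i,\epsilon^*)$. By (5.1) with $Z_{<i}$ fixed, the latter has second moment at most $(1-c)ED_i^2$.

Summing over $i$ gives $\operatorname{Var}E\{f(Z)\mid W,\epsilon^*\}\le(1-c)\operatorname{Var}f(Z)$. Consequently

$$E\{f(W)-f(Z)\}^2\ge E\operatorname{Var}\{f(Z)\mid W,\epsilon^*\}\ge c\operatorname{Var}f(Z).\qquad∎$$

### 5.2 Stability of the transformed density under small moves

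Let $h=h_\alpha$, $\gamma=\max(1,2-2\alpha)$ and $\eta=M^{-4}/9$. Define

$$\begin{aligned}r&=d^{-1}\log^{-3}d,&\beta&=d^{(\alpha-1/2)_+}\log^6d&&\text{for the class }\mathcal C_d,\\ r&=d^{-\gamma/2}\log^{-3}d,&\beta&=1&&\text{for the class }\mathcal R_d.\end{aligned}$$

**Lemma 5.2.** *For all large $d$ and every target in the class, there is a random vector $Y'$ with density $\nu$ such that:*

*(a) For every $C^1$ function $G:\mathbb R^d\to[0,1]$, we have $\operatorname{Var}_\nu G\le C\beta\int|\nabla G|^2d\nu+\eta$.*

*(b) If $z$ is independent of $Y'$ and has independent symmetric coordinates in $[-r,r]$, then $\pi_Y(Y'+z)\ge e^{-6\eta}\nu(Y')$ with probability at least $1-d^{-4}$.*

*Proof.* We shall take $Y'=h_\alpha(X')$ for a log-concave $X'$. Let

$$S(x)=\sum_ip(x_i)^{2\alpha-2},\qquad B=C_1d^\gamma\log d,$$

where $C_1$ is a large constant. The function $S$ is convex, and $r^2B\le C\log^{-5}d$ for both classes.

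*Step 1: the effect of one move.* Fix $x'$ with $S(x')\le B$. The curve $x(t)=h_\alpha^{-1}(h_\alpha(x_i')+t)$ solves $\dot x=p(x)^\alpha$. Along it,

$$|\ddot x|\le p^{\alpha-1},\qquad\Big|\frac d{dt}\log p\Big|\le p^{\alpha-1},\qquad\Big|\frac{d^2}{dt^2}\log p^\alpha\Big|\le p^{2\alpha-2}.$$

We have $rp(x_i')^{\alpha-1}\le r\sqrt B\to0$. So the curve exists for $|t|\le r$, and $p$ changes along it by a factor of at most $2$. Taylor's formula gives

$$x'':=h_\alpha^{-1}(h_\alpha(x')+z)=x'+u+v,\qquad u_i=p(x_i')^\alpha z_i,\qquad|v|\le r^2\sqrt B. \tag{5.2}$$

It also gives $\sum_i\alpha\log\{p(x_i'')/p(x_i')\}\ge\sum_ic_iz_i-2r^2B$, with nonrandom $c_i$ satisfying $\sum_ic_i^2\le B$. By Hoeffding's inequality, with probability at least $1-d^{-5}$ the Jacobians obey

$$\prod_ip(x_i'')^\alpha\ge e^{-\eta}\prod_ip(x_i')^\alpha. \tag{5.3}$$

By (F1), we can choose $t=c/d$ so that $Q=[t,1-t]^d$ has $\pi_X(Q)\ge1-\eta/4$. For this $t$,

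$$\sup_{[t,1-t]}p^{2\alpha-2}\le Cd^\gamma,\qquad\int_t^{1-t}p^{2\alpha-2}\le Cd^{\gamma-1}\log d. \tag{5.4}$$

*Step 2: the regular class.* Let $X'$ be $X$ conditioned on $Q$. Its density is at most $e^\eta\pi_X$. Part (a) follows from Lemma 4.3, as $p^2\le p^{2\alpha}$.

Each coordinate of $X'$ has conditional density at most $2e^A$ given the preceding ones. By (5.4),

$$E\exp\{S(X')/d^\gamma\}\le(1+Cd^{-1}\log d)^d\le d^C .$$

So $S(X')\le B$ with probability at least $1-d^{-5}$, if $C_1$ is large. For such a value $x'$, (5.2) gives

$$U(x'')-U(x')\le\nabla U(x')\cdot u+A\sqrt d\,|v|+Adr^2 .$$

Since $d\le B$, Hoeffding's inequality bounds this by $\eta$ with probability at least $1-d^{-5}$. Together with (5.3), this proves (b).

*Step 3: the general class.* By (F1), (5.4) and Markov's inequality, the convex set $\{S\le B\}$ has probability at least $e^{-\eta}$ when $C_1$ is large. Let $X^\circ$ be $X$ conditioned on this set, and put

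$$X'=(1-\tau)X^\circ+\tau\bar x,\qquad\bar x=EX,\qquad\tau=\eta/d .$$

By (F1), $X'$ is $C$-rounded, so Corollary 1 gives (a). Since $p(\bar x_i)\ge\operatorname{Var}X_i\ge1/A$, we have $S(\bar x)\le B$. Hence $S(X')\le B$ by convexity.

Define the convex function $V(w)=\log\{\sup\pi_X/\pi_X(\bar x+w)\}$. By (F5), $EV(X-\bar x)\le d$, and so $V(0)\le d$ by Jensen's inequality. Let $\|\cdot\|_K$ be the gauge of $K=\{V\le2d\}$, a convex neighbourhood of $0$. Convexity gives $\|w\|_K\le1+V(w)/d$, so $E\|X-\bar x\|_K\le2$.

By (F6), the bound $\operatorname{Cov}(X)\succeq I/A$ and Jensen's inequality, $E\|\Gamma\|_K\le C\log d$. Projecting $\Gamma$ onto a line shows that $\|\cdot\|_K$ is $C\log d$-Lipschitz. Gaussian concentration then gives $E\exp(2\|\Gamma\|_K/\log d)\le C$.

Given $X'$, the vector $u/r$ has independent centred coordinates in $[-1,1]$. It is therefore dominated by $2\Gamma$ in the convex order. With probability at least $1-Cd^{-6}$, we get

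$$\|u+v\|_K\le6r\log^2d+Cr^2\sqrt B\log d<\tau .$$

On this event, $x''=(1-\tau)X^\circ+\tau(\bar x+w)$ for some $w\in K$. Log-concavity yields $\pi_X(x'')\ge e^{-2\eta}\pi_X(X^\circ)$. On the other hand, the density of $X'$ evaluated at $X'$ is at most

$$e^\eta(1-\tau)^{-d}\pi_X(X^\circ)\le e^{3\eta}\pi_X(X^\circ).$$

These two estimates and (5.3) prove (b). ∎

### 5.3 Formal result on the mixing times

**Theorem 2.** *Let $h=h_\alpha$ with $0\le\alpha\le1$, and use a standard proposal. For all large $d$:*

*(a) With $\sigma=d^{-1}\log^{-4}d$, every target in $\mathcal C_d$ has $T\le Cd^{\max(2,\,\alpha+3/2)}\log^{14}d$.*

*(b) With $\sigma=d^{-\gamma/2}\log^{-4}d$, every target in $\mathcal R_d$ has $T\le Cd^{\max(1,\,2-2\alpha)}\log^8d$.*

*Proof.* In both cases $\sigma=r/\log d$, and the claim is $T\le C\beta/\sigma^2$. For measurable $F:\mathbb R^d\to[0,1]$, define

$$G(y)=EF(y+\sigma Z),\qquad v(y)=\operatorname{Var}F(y+\sigma Z).$$

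Then $G\in C^1$. The scores $k'(Z_i)/k(Z_i)$ are centred and orthogonal, so Bessel's inequality gives $\sigma^2|\nabla G|^2\le10v$.

Apply Lemma 5.2(b) to $z=\sigma Z$ and, conditionally on $\epsilon^*$, to $z=\sigma(Z+\zeta)$. Outside an event of probability $2d^{-4}$,

$$\nu(Y')\le e^{6\eta}\min\{\pi_Y(Y'+\sigma Z),\,\pi_Y(Y'+\sigma Z+\sigma\zeta)\}.$$

Lemma 5.1 and (2.2) therefore give

$$\int v\,d\nu\le CE\{F(Y'+\sigma Z+\sigma\zeta)-F(Y'+\sigma Z)\}^2\le C\{\mathcal E(F)+d^{-4}\}.$$

Let $\tilde\nu$ be the law of $Y'+\sigma Z$. By Lemma 5.2(b), $\tilde\nu(\cdot)\le e^{6\eta}\pi_Y(\cdot)+d^{-4}$ on all Borel sets, so $\|\tilde\nu-\pi_Y\|_{TV}\le7\eta$. Also $\operatorname{Var}_{\tilde\nu}F=\int v\,d\nu+\operatorname{Var}_\nu G$. Since $\beta\sigma^{-2}d^{-4}\to0$, Lemma 5.2(a) yields

$$\operatorname{Var}_{\pi_Y}F\le C\beta\sigma^{-2}\mathcal E(F)+9\eta. \tag{5.5}$$

We finish with the usual argument for weak Poincaré inequalities (Röckner and Wang, 2001). Let $f\le M$ be the initial density relative to $\pi_Y$, and put $F_j=\bar P^jf/M$. Since $0\preceq\bar P\preceq I$,

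$$\operatorname{Var}F_j-\operatorname{Var}F_{j+1}\ge\tfrac12\mathcal E(F_j).$$

So some $j<n$ has $\mathcal E(F_j)\le2/n$. By (5.5), $\operatorname{Var}F_n\le\operatorname{Var}F_j\le C\beta/(n\sigma^2)+M^{-4}$. The total variation distance after $n$ steps is at most $\frac M2(\operatorname{Var}F_n)^{1/2}$. This is at most $1/M$ once $n\ge C\beta/\sigma^2$. ∎

## 6 Lower bounds for arbitrary transformations and arbitrary step distributions

In this section $h$ is any transformation. The law of $\epsilon$ is arbitrary and may depend on $d$ and on the target. Write $\bar\epsilon=\min(\epsilon,1)$.

**Lemma 6.1.** *If $0\le F\le1$ and both $\{F=0\}$ and $\{F=1\}$ have $\pi_Y$-measure at least $1/5$, then $T\ge1/\{50\,\mathcal E(F)\}$.*

*Proof.* For the stationary lazy chain $(Y^{(n)})$,

$$E\{F(Y^{(n)})-F(Y^{(0)})\}^2=2\langle F,(I-\bar P^n)F\rangle\le n\mathcal E(F).$$

So the chain started from $\pi_Y(\cdot\mid F=0)\le5\pi_Y$ is in $\{F=1\}$ at time $n$ with probability at most $5n\mathcal E(F)$. At $n=T$ this probability must be at least $1/10$. ∎

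The difficult target is a simple random effect model. Put $\delta=d^{-1/2}$ and

$$X_i=W_i+\delta W_0,\qquad W_0\sim U(0,4),\quad W_1,\ldots,W_d\sim U(0,\tfrac12), \tag{6.1}$$

with $W_0,\ldots,W_d$ independent. This law is a linear image of a uniform law on a box, so it is log-concave. Its covariance has eigenvalues $1/48$ and $1/48+4/3$. Hence it belongs to $\mathcal C_d$ for large $d$.

**Theorem 3.** *For all large $d$, both algorithms satisfy the following, uniformly in the law of $\epsilon$.*

*(a) For the uniform target on the cube, $T\ge cd$. If $h=h_\alpha$ with $\alpha<1/2$, then $T\ge cd^{2-2\alpha}$.*

*(b) For the target (6.1),*

$$T\ge cd^2\max\{1,\sqrt d\,w^2\},\qquad w=\min\{1,h(3\delta)-h(2\delta)\}.$$

*Proof.* Let $F_0$ be a fixed Lipschitz function of $y_1$ with values in $[0,1]$. Choose it to be $0$ for $y_1\le h(1/5)$ and $1$ for $y_1\ge h(2/5)$. For large $d$, Lemma 6.1 applies to $F_0$ under both targets.

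(a) Let $f$ be the density of $Y_1$, and put $\varrho(t)=\int\sqrt{f(y)f(y+t)}\,dy$. By Plancherel's theorem, $\varrho$ is the characteristic function of a density. Hence

$$1-\varrho(t)\ge c\min(|t|,1)^\kappa \tag{6.2}$$

with $\kappa=2$.

If $h=h_\alpha$ with $\alpha<1/2$, a shift by $t$ moves mass at least $c\min(|t|,1)^{1/(1-\alpha)}$ out of the support of $f$. The Cauchy–Schwarz inequality then gives (6.2) with $\kappa=1/(1-\alpha)$.

Bound the minimum in (2.2) by the geometric mean, which factorizes over the coordinates. As $|\xi_i|\ge1$ with probability at least $c$,

$$\mathcal E(F_0)\le CE\{\bar\epsilon^{\,2}\exp(-cd\bar\epsilon^{\,\kappa})\}\le Cd^{-2/\kappa}.$$

Lemma 6.1 proves (a).

(b) Let $n=\lfloor d/2\rfloor$. Choose $c_0\le1/10$, depending only on $h$, such that $h(x+2c_0t)\le h(x)+t$ for $x\in[3/8,3/4]$ and $t\in[0,1]$. For $i>n$ consider the events

$$\{W_i>\tfrac12-c_0\bar\epsilon,\ \xi_i\ge1\}\qquad\text{and}\qquad\{W_i<c_0\bar\epsilon,\ \xi_i\le0\}.$$

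Given $\epsilon$, each has probability at least $c\bar\epsilon$, independently over $i$.

Suppose an event of each type occurs. Then the proposal either leaves the range of $h$, or has two coordinates differing by more than $1/2$ on the original scale. In both cases it is rejected. Given $\epsilon$, these events are independent of $W_0$ and of $(W_i,\xi_i)_{i\le n}$. So for any $F$ depending only on $y_1,\ldots,y_n$,

$$\mathcal E(F)\le E\left[e^{-cd\bar\epsilon}\{F(Y+\epsilon\xi)-F(Y)\}^2\right]. \tag{6.3}$$

Taking $F=F_0$ gives $T\ge cd^2$.

It remains to treat the case $D:=\sqrt d\,w^2\ge1$. Choose a smooth $g$ with values in $[0,1]$ which is $1$ below $h(2\delta)$ and $0$ above $h(2\delta)+w$, with $|g'|\le C/w$ and $|g''|\le C/w^2$. Define

$$N(y)=\sum_{i\le n}g(y_i),\qquad F=\min\{1,N/(n\delta)\}.$$

If $W_0\ge3$, then $F=0$. Given any $W_0\le1$, the events $\{X_i\le2\delta\}$ are independent and have probability at least $2\delta$. By Chebyshev's inequality, $F=1$ with conditional probability tending to one, uniformly in such $W_0$. Thus Lemma 6.1 applies to $F$.

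Each $X_i$ has density at most $2$, so $Eg'(Y_i)^2\le C\delta/w^2$. Taylor's formula gives

$$E\left[\{N(Y+\epsilon\xi)-N(Y)\}^2\mid\epsilon\right]\le C\left(\frac{n\delta\epsilon^2}{w^2}+\frac{n^2\epsilon^4}{w^4}\right).$$

In (6.3), use this estimate when $\epsilon\le1$ and use $0\le F\le1$ otherwise. Since $\epsilon^je^{-cd\epsilon}\le Cd^{-j}$ for $j=2,4$, and $1\le D\le\sqrt d$,

$$\mathcal E(F)\le e^{-cd}+\frac C{d^2}\Big(\frac1D+\frac1{D^2}\Big)\le\frac{C}{d^2D}.$$

Lemma 6.1 completes the proof. ∎

The zeros of the density (6.1) are not essential. For $0\le F\le1$, changing the target alters (2.2) by at most the $L^1$ distance between the densities. Convolving (6.1) with a sufficiently narrow Gaussian and restricting to the cube therefore gives a smooth, strictly positive member of $\mathcal C_d$ with the same lower bound.

The same example shows that Corollary 1 is sharp up to logarithms for $\alpha\ge1/2$. Take any $\delta\in[d^{-1/2},1/16]$ in (6.1), so that $\lambda_0\asymp d\delta^2$. After smoothing, the function $F$ above has variance at least $1/25$ and $E|\nabla F|^2\le C/(d\delta w^2)$. Finally, $d\delta w^2\asymp\lambda_0(d/\lambda_0)^{\alpha-1/2}$.

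## 7 Comparison of the logit and arcsine transformations

**Theorem 4.** *For additive TMCMC and for RWM:*

*(a) The worst-case mixing times under optimal scaling are those of Table 2.1, up to powers of $\log d$.*

*(b) Up to such factors, the arcsine is optimal among all transformations, both on $\mathcal R_d$ and on $\mathcal C_d$. It is the only member of the family (2.1) with this property.*

*(c) If $h$ is unbounded, then for infinitely many $d$ some target in $\mathcal C_d$ has $T\ge cd^{5/2}/\log^4d$ for every law of $\epsilon$.*

*Proof.* For $h_\alpha$ we have $w\ge\delta^{1-\alpha}/3$, so $\sqrt d\,w^2\ge d^{\alpha-1/2}/9$. Theorems 2 and 3 then give (a).

By Theorem 3, every transformation needs at least $cd$ iterations on $\mathcal R_d$ and $cd^2$ on $\mathcal C_d$ in the worst case. Together with (a), this gives (b).

For (c), we may assume by reflection that $h(0+)=-\infty$. As $d$ runs over the large powers $2^j$, the intervals $[2d^{-1/2},3d^{-1/2}]$ cover a right neighbourhood of $0$. So the corresponding values of $w$ have infinite sum. Hence $w\ge j^{-2}$ infinitely often, and Theorem 3(b) applies. ∎

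An informal explanation of the exponent $1/2$ may be helpful. The transformation must stretch the ends of the interval enough to remove the boundary. For the uniform target, the Fisher information of $Y_1$ is finite only when $\alpha>1/2$. But stretching also magnifies a small shift shared by many coordinates, such as $\delta W_0$ in (6.1). That effect is measured by $\int h_\alpha'^2$, which is finite only when $\alpha<1/2$. At the arcsine, both quantities diverge only logarithmically.

## 8 Summary and conclusion

We have determined how the choice of transformation affects the complexity of additive TMCMC and RWM on log-concave targets with bounded support. The gain that Dey and Bhattacharya (2014) found for the logit extends to regular dependent targets. On general log-concave targets, the logit raises the worst-case mixing time by a factor of $\sqrt d$, and by no more up to logarithms. No choice of step distribution, including the Cauchy, avoids this loss. The arcsine keeps the gain and avoids the loss, although it leaves the support bounded.

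Our bounds concern lazy chains from warm starts, and the logarithmic factors have not been optimized. They identify optimal scales only up to logarithms, so they do not give optimal acceptance rates. We also do not know whether the additive term $\eta$ in Theorem 1 can be removed.
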